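# A Short Proof for Compressive Phase Retrieval under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Zhang, You, Lin, and Xu for recovering a sparse vector from $m$ quadratic measurements with noise of $\ell_2$ norm at most $\eta$. Their main theorem states the error bound $\sqrt\eta/m$, while their argument arrives at $\mathcal O(\sqrt{\eta/m})$. Neither bound is true for all $\eta$, so the theorem cannot be proved as printed. We give a short proof of a corrected theorem for the same algorithm and the same sample size. It gives the optimal error $\mathcal O(\eta/\sqrt m)$ under adversarial noise. This implies each of the two bounds, up to constants, throughout the range where that bound is attainable and informative. The main step combines a geometric series with Hoeffding's inequality for the unobserved signs.

## Introduction

Compressive phase retrieval asks for a $t$-sparse vector $\pm\mathbf x_0\in\mathbb R^n$, given noisy values of $(\mathbf a_i^T\mathbf x_0)^2$. Zhang et al. (2017) proposed a three-stage method for sensing vectors in a $d$-dimensional subspace. It computes a leading eigenvector, solves one least squares problem on the measurements whose signs this eigenvector predicts confidently, and finishes with $\ell_1$ minimization.

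The challenge is to show that *every* retained sign is correct. The eigenvector is computed from the same measurements that it labels, and a small constant $\ell_2$ error does not exclude wrong labels. In this paper, we read the required estimate directly from the eigenvector equation.

### Related Work

The sampling model and the reduction to compressive sensing are due to Iwen, Viswanathan, and Wang (2017) and Bahmani and Romberg (2015). Both obtain the rate $\eta/\sqrt m$ for different algorithms, by invoking guarantees for semidefinite lifting. Spectral initialization for phase retrieval goes back to Netrapalli, Jain, and Sanghavi (2013). Chen and Candès (2015) discard measurements that are nearly orthogonal to the current estimate.

The only earlier analysis of the present algorithm that we know is that of Zhang et al. It uses a population calculation, a uniform deviation bound proved in a supplement, a disagreement bound for log-concave distributions, a Chernoff bound, and a singular value estimate. It also leaves a gap. The disagreement bound concerns two fixed directions, but it is applied to a whole data-dependent cap of directions.

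The standard rigorous treatment of this dependence is the leave-one-out method (Ma et al. 2020). It introduces $m$ auxiliary eigenvectors and compares them through perturbation bounds. Peng et al. (2024) apply it with noise independent of the sensing vectors.

We combine three other known ideas. Lu and Li (2020) split the spectral matrix along the signal. Eldridge, Belkin, and Wang (2018) obtain entrywise eigenvector bounds from a Neumann series. Chen et al. (2019) exploit the randomness of the unobserved signs in phase retrieval.

### Our Contributions

- We prove that all retained signs are correct by applying a scalar tail bound to the terms of one series. The proof needs no auxiliary eigenvectors, perturbation theorem, log-concave geometry, or sample splitting. It uses no lemma of Zhang et al.
- Our guarantee holds for all admissible noise vectors at once, including those chosen after seeing the sensing vectors.
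- We show by counterexamples that the original statement needs correction. Table 1 summarizes what is true.

**Table 1:** Error bounds under adversarial noise. Here $c>0$ depends only on the restricted isometry constant, and $K$ is any fixed constant. Beyond the upper limits in the last column, the bounds are comparable to or larger than the error of returning $\mathbf 0$.

| Bound | Proved here for | Impossible for any estimator when |
|---|---|---|
| $\sqrt\eta/m$ (original statement) | $\eta\le c/m$ | $900/m<\eta<m^2/9$ |
| $K\sqrt{\eta/m}$ (original argument) | $\eta\le cK^2$ | $900K^2<\eta<m/(9K^2)$ |

## Preliminaries

**Problem Description:** The signal $\mathbf x_0\in\mathbb R^n$ is fixed and $t$-sparse. Error is measured by $\operatorname{dist}(\mathbf x,\mathbf x')=\min_\pm\|\mathbf x\pm\mathbf x'\|$. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm.

**Noise Model:** We observe
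$$y_i=(\mathbf a_i^T\mathbf x_0)^2+\eta_i,\qquad i=1,\dots,m.$$
The noise is *admissible* if $\sum_i\eta_i^2\le\eta^2$ and every $y_i\ge0$.

**Sampling Model:** The sensing vectors are $\mathbf a_i=\boldsymbol\Psi^T\mathbf w_i$, where the $\mathbf w_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_d)$ vectors. The fixed matrix $\boldsymbol\Psi\in\mathbb R^{d\times n}$ satisfies
$$(1-\delta_{2t})\|\mathbf x\|^2\le\|\boldsymbol\Psi\mathbf x\|^2\le(1+\delta_{2t})\|\mathbf x\|^2$$
for all $2t$-sparse $\mathbf x$.

We assume $\delta_{2t}<1/\sqrt2$. Such a condition is implicit in the original appeal to compressive sensing, and no larger threshold suffices for $\ell_1$ minimization (Cai and Zhang 2014, Theorem 2.2). The original hypothesis $d\ge Ct\log(n/t)$ concerns only the existence of $\boldsymbol\Psi$, and we do not use it.

**Standard Tools:** We cite three general results. The original argument also relies on results of all three kinds.

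**Fact A** (Hoeffding 1963). *If independent variables $Y_i$ take values in intervals of lengths $2c_i$, then for $s\ge0$,*
$$\Pr\Big[\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>s\Big(\sum_ic_i^2\Big)^{1/2}\Big]\le2e^{-s^2/2}.$$

**Fact B** (Vershynin 2012, Theorem 5.39 and Remark 5.40). *Let $\mathbf X_1,\dots,\mathbf X_m$ be independent copies of a vector $\mathbf X$ of dimension at most $d$. Suppose that for every unit $\mathbf v$, the even moments of $\mathbf X^T\mathbf v$ are at most those of $\mathcal N(0,1)$. If $s\ge0$ and $m\ge d+s$, then with probability at least $1-2e^{-s}$,*
$$\Big\|\frac1m\sum_i\mathbf X_i\mathbf X_i^T-\mathbb E\mathbf X\mathbf X^T\Big\|\le C\sqrt{\frac{d+s}m},$$
*where $C$ is an absolute constant.*

**Fact C** (Cai and Zhang 2014, Theorem 2.1). *Suppose that $\mathbf x_0$ is $t$-sparse and $\|\mathbf z-\boldsymbol\Psi\mathbf x_0\|\le\rho$. Then every minimizer of $\|\mathbf x\|_1$ subject to $\|\mathbf z-\boldsymbol\Psi\mathbf x\|\le\rho$ lies within $C_\Psi\rho$ of $\mathbf x_0$, where $C_\Psi=4/(1-\sqrt2\,\delta_{2t})$.*

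## Main Results

In this section, we recall the algorithm, state the corrected guarantee, and prove it.

### Recovery Algorithm

Zhang et al. define the agreement region of a unit vector $\widehat{\mathbf z}$ in their equation (9). It consists of those $\mathbf w$ to which all directions within angle $2\sqrt\epsilon$ of $\widehat{\mathbf z}$ assign the same sign. For $\mathbf w\ne\mathbf 0$, this means
$$|\mathbf w^T\widehat{\mathbf z}|>\tau\|\mathbf w\|,\qquad\tau=\sin(2\sqrt\epsilon).$$
They take $\epsilon$ to be an unspecified small constant. As we show after Proposition 6, it must shrink with $d$, or else all measurements are discarded. We fix
$$\tau=\frac1{20\sqrt d},\qquad\epsilon=\frac{\arcsin^2\tau}4\le\frac1{400d}.$$

> **Algorithm 1** (Zhang et al. 2017)
>
> **Input:** $\boldsymbol\Psi$, the pairs $(\mathbf w_i,y_i)$, and a radius $\rho$.
>
> **Initialize:** Let $\widehat{\mathbf z}$ maximize $\frac1m\sum_iy_i(\mathbf w_i^T\mathbf z)^2$ over $\|\mathbf z\|\le1$.
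>
> **Refine:** Put $\Omega=\{i:|\mathbf w_i^T\widehat{\mathbf z}|>\tau\|\mathbf w_i\|\}$ and $b_i=\operatorname{sign}(\mathbf w_i^T\widehat{\mathbf z})\sqrt{y_i}$. Let $\widetilde{\mathbf z}$ minimize $\sum_{i\in\Omega}(\mathbf w_i^T\mathbf z-b_i)^2$.
>
> **Recover:** Let $\widetilde{\mathbf x}$ minimize $\|\mathbf x\|_1$ subject to $\|\widetilde{\mathbf z}-\boldsymbol\Psi\mathbf x\|\le\rho$.
>
> **Output:** $\widetilde{\mathbf x}$.

The original prescription for the radius is $\rho=\mathcal O(\sqrt{\eta/m})$.

### Recovery Guarantee

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $\mathbf x_0$ be $t$-sparse with $\|\boldsymbol\Psi\mathbf x_0\|=1$. Let $\delta\in(0,1)$ and $L=\log\frac m{\delta\epsilon}$. Suppose that*
$$m\ge c_0\,d\log^4\Big(\frac d{\delta\epsilon}\Big),\qquad\eta\le\max\Big\{1,\sqrt{\frac m{c_0dL}}\Big\}.\tag{1}$$
*Then with probability at least $1-\delta$, for every admissible noise vector and every $\rho\ge320\eta/\sqrt m$, Algorithm 1 satisfies*
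$$\operatorname{dist}(\widetilde{\mathbf x},\mathbf x_0)\le C_\Psi\rho.$$

For $\eta\le1$, the radius $\rho=320\sqrt{\eta/m}$ is allowed. This gives the bound $\mathcal O(\sqrt{\eta/m})$ with the original sample size and success probability.

The smallest radius gives error at most $320C_\Psi\eta/\sqrt m$, and hence exact recovery when $\eta=0$. It also gives the middle column of Table 1, with $c=(320C_\Psi)^{-2}$. In the second row, if $cK^2>1$, the constant in the sample size is enlarged depending on $K$.

### Proof

Choose orthonormal coordinates on $\mathbb R^d$ in which $\mathbf z_0=\boldsymbol\Psi\mathbf x_0$ is the first basis vector. Write $\mathbf w_i=(g_i;\mathbf h_i)$ with $g_i\in\mathbb R$, so that $y_i=g_i^2+\eta_i$. Define
$$\mathbf B=\frac1m\sum_ig_i^2\,\mathbf h_i\mathbf h_i^T,\qquad\mathbf p=\frac1m\sum_ig_i^3\,\mathbf h_i.$$
The proof rests on one observation: $\mathbf B$ does not depend on the signs of the $g_i$, while $\mathbf p$ is linear in them.

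Let $\mathbf W$ have rows $\mathbf w_i^T$, and let $\mathbf U$ have rows $\sqrt d\,\mathbf w_i^T/\|\mathbf w_i\|$. A subscript on $\mathbf W$ selects a set of rows. Put
$$S=\{i:|g_i|>2\tau\|\mathbf w_i\|\},\qquad\gamma=\max\{L^2,\eta\sqrt L\}\sqrt{d/m}.$$
Note that $L\ge1$ and $e^{-L}\le\delta/(400md)$.

With $q=m/d\ge c_0$, the first condition in (1) gives $L\le\log q+(q/c_0)^{1/4}$. Thus $L^2/\sqrt q\to0$ uniformly as $c_0\to\infty$. The second condition gives $\gamma\le\max\{L^2/\sqrt q,\ c_0^{-1/2}\}$. We may therefore assume that $\gamma$ is smaller than any prescribed absolute constant.

We begin with routine estimates for independent samples. They involve neither the noise nor the algorithm.

**Lemma 2** (Regularity). *With probability at least $1-\delta/2$:*

*(a) every entry of $\mathbf W$ has magnitude at most $\sqrt{2L}$;*

*(b) $\kappa:=\frac1m\sum_ig_i^4\ge5/2$;*

*(c) $\|\mathbf W\|\le2\sqrt m$, $\|\mathbf U\|\le2\sqrt m$, and $\|\mathbf B\|\le3/2$;*

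*(d) $\mathbf W_S^T\mathbf W_S\succeq\frac m4\mathbf I$.*

*Proof.* Let $\mathbf w=(g;\mathbf h)$ be standard Gaussian. By the Gaussian tail bound, (a) fails with probability at most $2mde^{-L}$.

Since $\mathbb Eg^4=3$, there is an absolute constant $R$ with $\mathbb E\min\{g^4,R\}\ge11/4$. By Fact A, (b) fails with probability at most $2e^{-m/(8R^2)}\le2e^{-L}$.

For (c) and (d), apply Fact B with $s=L$ to the four vectors
$$\mathbf w,\qquad\frac{\sqrt d\,\mathbf w}{\|\mathbf w\|},\qquad\frac{g\,\mathbf 1\{g^2\le2L\}}{\sqrt{2L}}\,\mathbf h,\qquad\mathbf 1\{|g|>2\tau\|\mathbf w\|\}\,\mathbf w.$$
The second satisfies the moment condition because the length and direction of $\mathbf w$ are independent and $\mathbb E\|\mathbf w\|^{2k}\ge d^k$. The others are Gaussian vectors multiplied by scalars of magnitude at most one. In each case the deviation is at most $C\sqrt{2dL/m}\le1/(10L)$.

The first two vectors have second moment matrix $\mathbf I$, which gives the bounds on $\mathbf W$ and $\mathbf U$. The third has second moment matrix at most $\mathbf I/(2L)$. Under (a), its sample second moment matrix is $\mathbf B/(2L)$, so $\|\mathbf B\|\le6/5$.

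For the fourth, $|g|\le2\tau\|\mathbf w\|$ implies $|g|\le\frac{20}9\tau\|\mathbf h\|$, since $2\tau\le1/10$. Conditioning on $\mathbf h$ gives
$$\Pr\big[|g|\le2\tau\|\mathbf w\|\big]\le\sqrt{\tfrac2\pi}\cdot\tfrac{20}9\,\tau\sqrt d<\tfrac1{10}.\tag{2}$$
By Cauchy–Schwarz, this event contributes at most $\sqrt{3/10}<0.55$ to $\mathbb E(\mathbf w^T\mathbf v)^2=1$, for each unit $\mathbf v$. Since $1-0.55-0.1>1/4$, (d) follows.

The total failure probability is at most $(2md+10)e^{-L}\le\delta/2$. □

Next we use the signs.

**Lemma 3** (Random Signs). *With probability at least $1-\delta$, the conclusions of Lemma 2 hold and*
$$|\mathbf h_j^T\mathbf B^k\mathbf p|\le8(k+1)\Big(\frac32\Big)^k\frac{L^2}{\sqrt m}\,\|\mathbf w_j\|\qquad\text{for all }j\le m,\ k\ge0.\tag{3}$$

*Proof.* Condition on all $|g_i|$ and $\mathbf h_i$. Then $\mathbf v=\mathbf B^k\mathbf h_j$ is fixed, and the signs of the $g_i$ are independent and uniform. By Fact A, except with probability $2e^{-(k+1)^2L}$,
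$$|\mathbf v^T\mathbf p|\le\frac{(k+1)\sqrt{2L}}m\Big(\sum_ig_i^6(\mathbf h_i^T\mathbf v)^2\Big)^{1/2}.$$
These failure probabilities sum over $j$ and $k$ to at most $4me^{-L}\le\delta/2$.

Now remove the conditioning and intersect with the event of Lemma 2. By (a) and (c), the last factor is at most $(2L)^{3/2}\cdot2\sqrt m\,\|\mathbf v\|$, and $\|\mathbf v\|\le(3/2)^k\|\mathbf w_j\|$. □

Let $\mathcal E$ be the event of Lemma 3. It does not involve the noise, and the rest of the proof is deterministic.

**Theorem 4** (Initialization). *On $\mathcal E$, for every admissible noise vector, $\widehat{\mathbf z}=(\alpha;\mathbf u)$ is a unit vector and*
$$|\mathbf w_j^T\widehat{\mathbf z}-\alpha g_j|=|\mathbf h_j^T\mathbf u|\le\frac\tau2\|\mathbf w_j\|\qquad\text{for all }j.\tag{4}$$

*Proof.* Let $\lambda$ be the largest eigenvalue of $\mathbf M=\frac1m\sum_iy_i\mathbf w_i\mathbf w_i^T$. By Cauchy–Schwarz, (b), and $\eta/\sqrt m\le\gamma\le1/4$,
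$$\lambda\ge\mathbf z_0^T\mathbf M\mathbf z_0\ge\kappa-\sqrt\kappa\,\eta/\sqrt m\ge2.$$
Hence $\widehat{\mathbf z}$ is a unit eigenvector for $\lambda$. The last $d-1$ coordinates of $\lambda\widehat{\mathbf z}=\mathbf M\widehat{\mathbf z}$ read
$$\lambda\mathbf u=\mathbf B\mathbf u+\alpha\mathbf p+\mathbf r,\qquad\mathbf r=\frac1m\sum_i\eta_i(\mathbf w_i^T\widehat{\mathbf z})\,\mathbf h_i.$$
Since $\|\mathbf B\|\le3/2$, we can solve for $\mathbf u$:
$$\mathbf u=\sum_{k\ge0}\lambda^{-k-1}\mathbf B^k(\alpha\mathbf p+\mathbf r).$$
Apply (3) term by term, using $\sum_k(k+1)(3/4)^k=16$ and $\sum_k(3/4)^k=4$. This gives
$$|\mathbf h_j^T\mathbf u|\le\Big(\frac{64L^2}{\sqrt m}+2\|\mathbf r\|\Big)\|\mathbf w_j\|.\tag{5}$$

It remains to absorb the noise term. Let $\nu=\sqrt d\,\max_j|\mathbf h_j^T\mathbf u|/\|\mathbf w_j\|$. By (a), $|\mathbf w_i^T\widehat{\mathbf z}|\le\sqrt{2L}(1+\nu)$ for all $i$. Then (c) gives $\|\mathbf r\|\le2\sqrt{2L}(1+\nu)\eta/\sqrt m$. Substituting in (5),
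$$\nu\le64\gamma+6\gamma(1+\nu).$$
For $\gamma\le10^{-4}$ this forces $\nu\le1/40$, which is (4). □

We turn to the least squares step.

**Lemma 5** (Refinement). *On $\mathcal E$, for every admissible noise vector, $\operatorname{dist}(\widetilde{\mathbf z},\mathbf z_0)\le320\eta/\sqrt m$.*

*Proof.* Negating $\widehat{\mathbf z}$ negates $\widetilde{\mathbf z}$, so assume $\alpha\ge0$. By (d), (4), and (c),
$$\frac m4\|\mathbf u\|^2\le\sum_j(\mathbf h_j^T\mathbf u)^2\le\frac{\tau^2}4\,d\,\|\mathbf W\|^2\le\frac m{400}.$$
Thus $\alpha\ge3/4$, and (4) shows that $S\subseteq\Omega$. In particular, $\mathbf W_\Omega^T\mathbf W_\Omega\succeq\frac m4\mathbf I$.

For $i\in\Omega$, (4) shows that $g_i$ has the sign of $\mathbf w_i^T\widehat{\mathbf z}$ and that $|g_i|>\frac\tau2\|\mathbf w_i\|$. So the residual $e_i=b_i-g_i$ satisfies
$$|e_i|=\frac{|\eta_i|}{\sqrt{y_i}+|g_i|}\le40\,|\eta_i|\,\frac{\sqrt d}{\|\mathbf w_i\|}.$$
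The normal equations are
$$\mathbf W_\Omega^T\mathbf W_\Omega(\widetilde{\mathbf z}-\mathbf z_0)=\sum_{i\in\Omega}e_i\mathbf w_i.\tag{6}$$
The right side combines the rows of $\mathbf U$ with coefficients of magnitude at most $40|\eta_i|$. Its norm is therefore at most $80\eta\sqrt m$. Dividing by $m/4$ proves the lemma. □

*Proof of Theorem 1.* By Lemma 3, $\Pr[\mathcal E]\ge1-\delta$. On $\mathcal E$, Lemma 5 makes $\mathbf x_0$ or $-\mathbf x_0$ feasible in the last step of Algorithm 1. Apply Fact C. □

## Counterexamples

This section justifies the corrections and is not needed for Theorem 1. The first example applies to every estimator. The second shows that both original bounds fail for Algorithm 1 even when the noise is fixed in advance.

**Proposition 6.**

*(i) Let $t\ge2$ and $\eta>0$. For every estimator there are a $t$-sparse signal with $\|\boldsymbol\Psi\mathbf x\|=1$ and admissible noise, depending on the $\mathbf w_i$, for which the error exceeds $\min\{1/3,\ \eta/(30\sqrt m)\}$ with probability at least $2/5$.*

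*(ii) Fix $\boldsymbol\Psi$ and $\mathbf x_0$ as in Theorem 1, and fix $K>0$ and $\eta\ge(48K)^2$. Let $\eta_i=\eta/\sqrt m$ for all $i$, and let $\rho\le K\sqrt{\eta/m}$. For all large $m$, with probability at least $3/4$, every output of Algorithm 1 has error at least $\eta/(48\|\boldsymbol\Psi\|\sqrt m)$.*

*Proof.* (i) We use the classical two-point argument. Put $\beta=\min\{1,\eta/(10\sqrt m)\}$. The vectors supported on the first two coordinates are mapped by $\boldsymbol\Psi$ onto a plane. Choose two of them, $\mathbf x_0$ and $\mathbf x_1$, whose images are unit vectors with $\|\mathbf z_1-\mathbf z_0\|=\beta$. Restricted isometry gives $\operatorname{dist}(\mathbf x_0,\mathbf x_1)\ge\beta/\sqrt2>2\beta/3$.

Let
$$\xi_i=(\mathbf w_i^T\mathbf z_1)^2-(\mathbf w_i^T\mathbf z_0)^2=\mathbf w_i^T(\mathbf z_1-\mathbf z_0)\cdot\mathbf w_i^T(\mathbf z_1+\mathbf z_0).$$
Cauchy–Schwarz gives $\mathbb E\xi_i^2\le12\beta^2$. By Markov's inequality, $\|\boldsymbol\xi\|\le\eta$ with probability at least $0.88$.

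Give $\mathbf x_0$ the noise $\boldsymbol\xi$ on this event and zero noise otherwise. Give $\mathbf x_1$ zero noise. On the event the two instances produce identical data, and no output is within $\beta/3$ of both signals. One instance therefore has error above $\beta/3$ with probability at least $0.44$.

(ii) Take $\delta=1/8$ and $\sigma=\eta/\sqrt m$. For large $m$, (1) holds and $\sigma\le1/400$. By (2), each index lies in $S$ and has $|g_i|\ge1/10$ with probability at least $4/5$. By the law of large numbers, at least $m/2$ indices do so with probability at least $7/8$. Intersect this event with $\mathcal E$, and use the notation of Lemma 5.

For $i\in\Omega$,
$$g_ie_i=\frac{\sigma|g_i|}{\sqrt{g_i^2+\sigma}+|g_i|}.$$
This is nonnegative, and it is at least $\sigma/3$ for the indices just counted. The first coordinate of (6) then gives $4m\|\widetilde{\mathbf z}-\mathbf z_0\|\ge m\sigma/6$. Also $\|\widetilde{\mathbf z}+\mathbf z_0\|\ge2-320\sigma>1$. Since $\rho\le\sigma/48$,
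$$\|\boldsymbol\Psi\|\operatorname{dist}(\widetilde{\mathbf x},\mathbf x_0)\ge\operatorname{dist}(\widetilde{\mathbf z},\mathbf z_0)-\rho\ge\frac\sigma{24}-\frac\sigma{48}=\frac\sigma{48}.\qquad\square$$

Part (i) gives the last column of Table 1 and shows that the rate $\eta/\sqrt m$ is optimal. The lower bound in (ii) exceeds $\sqrt\eta/m$ for large $m$. It also exceeds any prescribed multiple of $\sqrt{\eta/m}$ when $\eta$ is a large enough constant.

Finally, the angle of the agreement region cannot be independent of $d$. Fix $\delta$, take $\eta=0$, and let $d\to\infty$ with $m$ satisfying (1) and at most polynomial in $d$. By the chi-squared lower tail bound, all $\|\mathbf w_j\|\ge\sqrt d/2$ with probability tending to one. On $\mathcal E$, (a) and (4) then give
$$\max_j\frac{|\mathbf w_j^T\widehat{\mathbf z}|}{\|\mathbf w_j\|}\le\frac{2\sqrt{2L}+1}{\sqrt d}\longrightarrow0.$$
The vector $\widehat{\mathbf z}$ does not depend on the angle. Thus any fixed positive angle leaves $\Omega$ empty with probability at least $1-\delta-o(1)$.

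## Conclusions

The main theorem of Zhang et al. is false as printed, but their algorithm succeeds at the stated sample size when $\epsilon$ is a suitable multiple of $1/d$. In the noise range (1), it attains the optimal adversarial error $\mathcal O(\eta/\sqrt m)$. The proof is short because the off-signal block $\mathbf B$ of the noiseless spectral matrix is independent of the lost signs. A scalar tail bound then controls every term of the series for the initial estimate.
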